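# Pairwise Correlations Control Multicollinearity in Ferromagnetic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procedures for grouping correlated predictors examine the predictors two at a time, while their guarantees rest on eigenvalue conditions involving many predictors at once. We show that pairwise information suffices for binary predictors drawn from a ferromagnetic Ising model. The couplings and external fields must be nonnegative up to sign changes, but the graph, the interaction strengths and the number of latent spins are arbitrary. If no uncentered correlation exceeds $1-\delta$ in magnitude, the second moment matrix of any $s$ predictors has smallest eigenvalue at least $\delta/s^3$. A robust null space inequality also holds, with constants polynomial in $s/\delta$ and independent of the total number of predictors. Under sub-Gaussian errors, this yields a polynomial time procedure that recovers the important predictors and their groups. The procedure needs the correlation bound only for pairs containing an important predictor. Its sample size is logarithmic in the dimension and polynomial, with large exponents, in the sparsity, in $1/\delta$ and in the ratio of the noise level to the coefficient gap.

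KEY WORDS: Correlation; Group identification; Ising model; Null space property; Oracle properties; Random-cluster model; Variable selection.

## 1 Introduction

A common first step in a regression analysis is to inspect the pairwise correlations and to merge or discard predictors that nearly duplicate one another. In general this does not protect against multicollinearity, since several predictors can be linearly dependent while no two are highly correlated. In this paper we show that it does give protection for a standard model of dependent binary data.

Consider the linear model with $n$ observations and $p$ predictors,

$$\mathbf y=X\beta+\epsilon ,$$

where $\beta$ has at most $s$ nonzero entries and $p$ may be much larger than $n$. The rows of $X$ are independent copies of $x\in\{-1,1\}^p$. Let $\Sigma=(r_{jk})$, where $r_{jk}=E(x_jx_k)$. We call $r_{jk}$ the correlation, although it is uncentered when the means are not zero. The *structure* of $\beta$ records which of the quantities $\beta_j$, $\beta_k-\beta_j$ and $\beta_k+\beta_j$ vanish. The *oracle estimator* is least squares subject to this structure.

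The OSCAR (Bondell and Reich, 2008) and the PACS (Sharma, Bondell and Zhang, 2013) estimate the structure with pairwise penalties. Sharma et al. build pairwise correlations into their weights and prove an oracle property for fixed $p$, given a $\sqrt n$-consistent initial estimator. When $p>n$, guarantees for efficient initial estimators usually assume a restricted eigenvalue or compatibility condition (Bickel et al., 2009; van de Geer and Bühlmann, 2009). For general designs, a bound on pairwise correlations implies such a condition only when the bound is of order $1/s$. This excludes the designs for which grouping methods are intended.

Some correlated designs are known to be tractable. Kelner et al. (2020) treat Gaussian models in which the predictors and response are jointly walk-summable. Kelner et al. (2021) treat Gaussian designs of small treewidth. Kelner et al. (2023) allow a few outlying eigenvalues and ask for further natural families. Chandrasekaran et al. (2025) allow general designs but require a random support.

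For Ising data, the design conditions are either assumed (Ravikumar et al., 2010) or derived from the conditional variance of a spin given all the others (Vuffray et al., 2016; Klivans and Meka, 2017). The second route gives constants that are exponential in the total interaction strength at a site. Such conditional variances can be exponentially small in $p$ even when every correlation is at most $1/2$.

Our goal is to remove all dependence on the graph and the interaction strengths for ferromagnetic designs. To our knowledge, no polynomial bound of this kind was previously known, even for the smallest eigenvalue. Section 2 gives the main inequality, the two probabilistic results behind it, and an algorithm. Section 3 establishes the oracle properties of the algorithm. Section 4 extends the inequality to categorical predictors. Section 5 contains examples, and Section 6 a discussion. Proofs are in the appendix.

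## 2 Ferromagnetic Designs

### 2.1 The Model

A ferromagnetic Ising model on a finite graph is a distribution of spins $\tau_v\in\{-1,1\}$ with

$$\Pr(\tau)\propto\exp\Big\{\sum_{uv}J_{uv}\tau_u\tau_v+\sum_vH_v\tau_v\Big\},\qquad 0\le J_{uv},H_v<\infty .$$

We call $x$ a *ferromagnetic design* if its coordinates are distinct spins of such a model, each multiplied by a fixed sign. One coordinate may instead be the constant 1, which allows an intercept. Any number of spins may be unobserved. The graph, the parameters and the signs are unknown.

For $0<\delta\le1$, a set of predictors is *$\delta$-separated* if $|r_{jk}|\le1-\delta$ for all distinct $j,k$ in the set.

### 2.2 The Main Inequality

**Theorem 1.** *Let $x$ be a ferromagnetic design whose predictors are $\delta$-separated. Let $S$ be a set of at most $s$ predictors, where $s\ge1$, and put $\eta=\delta^4/(4s^4)$.*

*(a) Every $b$ supported on $S$ satisfies*

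$$\|b\|_1^2\le\frac{s^3}{\delta}\,b^T\Sigma b .$$

*In particular, $\lambda_{\min}(\Sigma_{SS})\ge\delta/s^3$.*

*(b) Every $b\in\mathbb R^p$ satisfies*

$$\|b_S\|_1\le(1-\eta)\|b_{S^c}\|_1+\Big(\frac{3s^3}{\delta}\,b^T\Sigma b\Big)^{1/2}.\tag{1}$$

Part (a) says that a near dependence among $s$ predictors forces two of them to be near duplicates. Part (b) is a robust null space inequality. It gives the compatibility condition for every cone constant below $1/(1-\eta)$, and this makes efficient estimation possible. Neither bound involves $p$, the graph or the interaction strengths.

### 2.3 Geometric Interpretation

The *random-cluster measure* on a finite graph with vertex set $V$, edge parameters $0<\pi_e<1$ and cluster weight $q\ge1$ is

$$P(\omega)\propto q^{\kappa(\omega)}\prod_e\pi_e^{\omega_e}(1-\pi_e)^{1-\omega_e}.$$

Here $\omega_e=1$ means that edge $e$ is open, and $\kappa(\omega)$ is the number of open clusters. Write $j\leftrightarrow A$ if an open path joins $j$ to a vertex of $A$, and $j\nleftrightarrow A$ otherwise.

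Represent the external field by an extra vertex with spin 1, joined to each $v$ with coupling $H_v$, and omit edges with zero coupling. Changing the signs of predictors does not affect Theorem 1, so take all signs positive. The Edwards–Sokal representation (Grimmett, 2006, Chapter 1) gives $r_{jk}=P(j\leftrightarrow k)$, with $q=2$ and $\pi_e=1-e^{-2J_e}$. Hence

$$b^T\Sigma b=E\sum_{\text{clusters }C}b(C)^2,\qquad b(C)=\sum_{j\in C}b_j .\tag{2}$$

A near dependence is thus a vector whose sum is nearly zero on every cluster. Separation means that $P(j\nleftrightarrow k)\ge\delta$.

The next two propositions hold for every $q\ge1$. For $t\in U\subseteq V$, define

$$z_t(U)=P(t\nleftrightarrow U\setminus\{t\}),\qquad d_t(U)=\min_{u\in U\setminus\{t\}}P(t\nleftrightarrow u).$$

A particular vertex can have $z_t(U)$ exponentially smaller than $d_t(U)$. This cannot happen to every vertex.

**Proposition 1.** *Let $U$ contain $k\ge2$ vertices.*

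*(a) Some $t\in U$ satisfies $z_t(U)\ge4d_t(U)/k^2$.*

*(b) If $U$ is $\delta$-separated, then $\prod_{t\in U}z_t(U)\ge\delta^{2(k-1)}/(k!)^2$.*

Part (a) is a probabilistic counterpart of the pendant pair theorem for minimum cuts (Nagamochi and Ibaraki, 1992; Queyranne, 1998). The difference is that a disconnection probability collects exponentially many cuts. Our proof repeatedly removes the vertex with the largest ratio $z_t/d_t$, in the manner of an argument of Dietz and Sleator (1987). It also uses an inequality of Kozma and Nitzan (2024).

Part (a) suggests eliminating the predictors one at a time. The resulting triangular system could have an exponentially large inverse. The following maximum principle rules this out.

**Proposition 2.** *Let $U=\{t_1,\dots,t_k\}$, in any order, and define*

$$c_i(l)=P(l\leftrightarrow t_i\mid t_i\nleftrightarrow\{t_1,\dots,t_{i-1}\}),\qquad l\in V .$$

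*Let $v_1,\dots,v_k$ be vectors of norm at most 1 in a Euclidean space. There are vectors $a_i$, with $\|a_1\|\le1$ and $\|a_i\|\le2$, such that $u=\sum_ia_ic_i$ satisfies*

$$u(t_i)=v_i\ \text{ for all }i,\qquad\|u(l)\|\le P(l\leftrightarrow U)\ \text{ for all }l\in V .$$

The proof uses the alternating resampling of van den Berg, Häggström and Kahn (2006). The form of Lemma 1 in the appendix, and its induction, follow our recollection of the "conditioned slack hierarchy." That hierarchy appears in a machine-checked proof, released by Anthropic in 2026, of a Kozma–Nitzan gluing conjecture for independent percolation. We use no statement from that work. We supply a coupling that carries the induction to $q>1$, and a limiting argument that turns it into Proposition 2.

### 2.4 Computation and Implementation

The algorithm takes upper bounds $s$ and $\sigma$ for the sparsity and noise level, lower bounds $\delta$ and $\Delta$ for the separation and coefficient gap, and an error probability $\alpha\in(0,1)$. Put

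$$L=\log(6p/\alpha),\qquad\lambda_0=\sigma\sqrt{2L/n},\qquad\lambda=\frac{n\Delta^2\delta}{100s^5},\qquad(\hat r_{jk})=X^TX/n .$$

1. Scan the predictors in any order. Retain $j$ if $|\hat r_{jk}|\le1-3\delta/4$ for every $k$ already retained. Call the retained set $Q$.

2. Compute the Dantzig selector $\check\beta$ (Candès and Tao, 2007) on $Q$. It minimizes $\|b\|_1$ over $b$ supported on $Q$, subject to $\|X_Q^T(\mathbf y-Xb)\|_\infty\le n\lambda_0$. Let $\hat S=\{j:|\check\beta_j|>\Delta/2\}$.

3. Let $\tilde\beta$ be least squares on $\hat S$. Let $\theta_i(b)$ run over the forms $b_j$, $b_k-b_j$ and $b_k+b_j$, with indices in $\hat S$ and $j<k$. Over $b$ supported on $\hat S$, minimize the adaptive PACS criterion

$$\|\mathbf y-Xb\|^2+\lambda\sum_i\frac{|\theta_i(b)|}{|\theta_i(\tilde\beta)|}.\tag{3}$$

   A zero denominator imposes the constraint $\theta_i(b)=0$.

4. Return $\hat\beta$, least squares subject to the structure of the minimizer.

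Step 2 is a linear program and step 3 is a convex quadratic program, so the running time is polynomial. The Ising model is never estimated.

## 3 Oracle Properties

Let $S$ be the support of $\beta$, with $|S|\le s$. We assume the following.

(A) The design is ferromagnetic, and $|r_{jk}|\le1-\delta$ whenever $j\in S$ and $k\ne j$.

(B) The errors are independent of each other and of $X$, and $E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

(C) Each nonzero number among $|\beta_j|$ and $|\beta_k\pm\beta_j|$ is at least $\Delta$.

Condition (A) allows unimportant predictors to be arbitrarily close to one another. There is no upper bound on the coefficients.

**Theorem 2.** *(Oracle properties). Assume (A) and (B), and let $\Gamma=10^5s^{11}/\delta^9$. With probability at least $1-\alpha$, the following hold.*

*(a) Estimation and prediction: if $n\ge16\Gamma^2L$, then*

$$\|\check\beta-\beta\|_1\le4\Gamma\sigma\sqrt{2L/n},\qquad(\check\beta-\beta)^T\Sigma(\check\beta-\beta)\le32\,\Gamma\sigma^2L/n .$$

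*(b) Structure identification: if (C) also holds and $n\ge130\,\Gamma^2(1+\sigma^2/\Delta^2)L$, then step 3 selects exactly the structure of $\beta$, and $\hat\beta$ equals the oracle estimator.*

Along any sequence satisfying the conditions of (b) with $\alpha\to0$, the estimator $\hat\beta$ therefore inherits every limiting distribution of the oracle estimator.

**Remark 1.** The dependence on $\delta$ cannot be removed from (b). Suppose the errors are $N(0,\sigma^2)$, $j\in S$ and $k\notin S$. Move the coefficient $\beta_j$ to position $k$, changing its sign if $r_{jk}<0$. The Kullback–Leibler divergence between the two models is $n\beta_j^2(1-|r_{jk}|)/\sigma^2$. If this is at most $1/2$, Pinsker's inequality shows that every procedure selects the wrong support with probability at least $1/4$ in one of them.

## 4 Extension to Categorical Predictors

In a ferromagnetic Potts model without external field, each spin takes one of $q\ge2$ levels, and

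$$\Pr(\tau)\propto\exp\Big\{\sum_{uv}J_{uv}1(\tau_u=\tau_v)\Big\},\qquad0\le J_{uv}<\infty .$$

The effect of predictor $j$ is a function $b_j$ on the levels with mean zero. Let $\|b_j\|^2=q^{-1}\sum_ab_j(a)^2$.

**Theorem 3.** *Let $x_1,\dots,x_p$ be spins of such a model, with $\Pr(x_j\ne x_k)\ge\delta(q-1)/q$ for all $j\ne k$. If $|S|\le s$ and $\eta=\delta^4/(4s^4)$, then all mean zero functions $b_1,\dots,b_p$ satisfy*

$$\sum_{j\in S}\|b_j\|\le(1-\eta)\sum_{j\notin S}\|b_j\|+\Big\{\frac{3s^3}{\delta}\operatorname{Var}\sum_jb_j(x_j)\Big\}^{1/2}.$$

This is the analogue of (1) for the group LASSO norm. Its constants do not depend on the number of levels.

## 5 Examples

In Example 1, $x_0$ is a uniform sign. Given $x_0$, the predictors $x_1,\dots,x_m$ are independent with mean $\rho x_0$, where $0<\rho<1$. This is an Ising model on a star, and it is $(1-\rho)$-separated. The vector with $b_0=1$ and $b_j=-1/(\rho m)$ has

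$$b^T\Sigma b=\frac{1-\rho^2}{\rho^2m}.$$

Thus the smallest eigenvalue in Theorem 1(a) can be as small as a constant times $\delta/s$. The linear dependence on $\delta$ is sharp, and some power of $s$ is necessary. Taking $S=\{0\}$ and $m\to\infty$ shows that no dimension-free version of (1) can have $\eta>\delta$.

For $\rho=1/2$, the same example violates three standard assumptions. The compatibility constant with the customary cone constant 3 tends to zero as $m$ grows. The expected conditional variance of $x_0$ given the other predictors is exponentially small in $m$. Finally, the regression of $x_0$ on four leaves has coefficients summing to $8/7$, so the irrepresentable condition of Zhao and Yu (2006) fails when those leaves carry positive coefficients. Theorem 2 applies with $\delta=1/2$.

In Example 2, $x_1$ and $x_2$ are independent uniform signs, $x_3=\max(x_1,x_2)$ and $x_4=\min(x_1,x_2)$. These variables are positively associated and $1/2$-separated, yet $x_1+x_2=x_3+x_4$. Positive association is therefore not enough for Theorem 1.

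In Example 3, four spins have probability proportional to $\exp\{-J(x_1+\dots+x_4)^2\}$. As $J\to\infty$, all correlations tend to $-1/3$ and the smallest eigenvalue tends to zero. Theorem 1 therefore fails for Ising models with unrestricted signs.

## 6 Discussion

For ferromagnetic designs, the largest pairwise correlation controls sparse multicollinearity up to polynomial factors. Removing near duplicates is then enough preparation for $L_1$ methods. The oracle property of the adaptive PACS extends to $p\gg n$ with no separate eigenvalue assumption.

The exponents in Theorem 2 are too large to guide the choice of a sample size in practice, and we do not claim that they are sharp. The worst-case eigenvalue lies between the orders $\delta/s^3$ and $\delta/s$. Our proofs do not cover external fields of mixed sign or general totally positive binary distributions.

## Appendix

Let $C_Y$ be the set of vertices connected to $Y$, including $Y$ itself, and write $C_t=C_{\{t\}}$. Let $P_{-K}$ and $E_{-K}$ refer to the random-cluster measure with all edges touching $K$ closed. We use four facts, valid for $q\ge1$. The first three are in Grimmett (2006, Chapters 2 and 3).

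(F1) Increasing functions of $\omega$ are nonnegatively correlated.

(F2) The conditional probability that an edge is open, given the states of any set of other edges, is increasing in those states. In particular, conditioning further edges to be closed cannot raise it, and $P_{-K}$ is stochastically decreasing in $K$.

(F3) Given $C_Y=K$ and the states of the edges touching $K$, the remaining edges have law $P_{-K}$.

(F4) (van den Berg, Häggström and Kahn, 2006.) Let $A$ and $B$ be disjoint vertex sets. Consider two functions of the open edge clusters of $A$ and $B$, each increasing in the former and decreasing in the latter. Conditionally on $A\nleftrightarrow B$, they are nonnegatively correlated.

All disconnection events on which we condition have positive probability, because every edge can be closed.

*Proof of Proposition 1.* Fix $t\in U$ and put $W=U\setminus\{t\}$. Write $z_l=z_l(U)$. For $l\in W$, let

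$$m_l=P(C_l\cap U=\{l,t\}),\qquad h_l=P(t\leftrightarrow l\mid l\nleftrightarrow W\setminus\{l\}).$$

Then

$$z_l(W)=z_l+m_l=\frac{z_l}{1-h_l}.\tag{4}$$

Apply (F4) with $A=\{l\}$ and $B=W\setminus\{l\}$ to the event $t\leftrightarrow l$ and the event that the vertices of $B$ are pairwise disconnected. This gives

$$h_l\le P(t\leftrightarrow l\mid\text{the vertices of }W\text{ are pairwise disconnected}).$$

Under the last conditioning, the events $t\leftrightarrow l$ are disjoint. We obtain the inequality of Kozma and Nitzan,

$$\sum_{l\in W}h_l\le1 .\tag{5}$$

To prove (a), let $R_l=z_l/d_l(U)$. It suffices to show that $\sum_{l\in U}\sqrt{R_l}\ge2$, which we do by induction on $k$. For $k=2$, both ratios equal 1. For $k\ge3$, choose $t$ to maximize $R_t$ and put $R_l'=z_l(W)/d_l(W)$. We first show that

$$R_l'\le\frac{R_l}{1-h_l},\qquad R_l'\le2R_l+R_t .\tag{6}$$

The first bound follows from (4) and $d_l(W)\ge d_l(U)$. For the second, let $u\in W\setminus\{l\}$ attain $d_l(W)$, and put $c=P(l\leftrightarrow t,\ l\nleftrightarrow u)$. Given $l\nleftrightarrow u$, the events $l\leftrightarrow t$ and $l\nleftrightarrow W\setminus\{l\}$ are nonpositively correlated by (F4). Rearranging this inequality, and then exchanging $l$ and $t$, gives

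$$m_l\,P(l\nleftrightarrow\{t,u\})\le c\,z_l,\qquad m_l\,P(t\nleftrightarrow\{l,u\})\le c\,z_t .$$

If $l\nleftrightarrow t$, at least one of $l$ and $t$ is disconnected from $u$. The two probabilities on the left therefore sum to at least $P(l\nleftrightarrow t)$. Since $c\le d_l(W)$,

$$\frac{m_l}{d_l(W)}\le\frac{z_l+z_t}{P(l\nleftrightarrow t)}\le R_l+R_t .$$

Together with (4), this proves (6).

Divide all the ratios by $R_t$, so that $R_l\le R_t=1$. The induction step is the inequality

$$G:=\sum_{l\in W}\big(\sqrt{R_l'}-\sqrt{R_l}\big)\le1 .$$

Let $\psi(h)=(1-h)^{-1/2}-1$. This function is increasing and convex with $\psi(0)=0$, so it is superadditive. By (6), term $l$ of $G$ is at most $\psi(h_l)$. If every $h_l\le1/2$, convexity and (5) give $G\le2\psi(1/2)<1$.

Otherwise some $h_l>1/2$, and the other terms sum to at most $\psi(1-h_l)$. Put $w=R_l/R_l'$, so that $w\ge1-h_l$. There are three cases.

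- If $w\ge1/2$, term $l$ is at most $\sqrt2-1$. Hence $G\le2(\sqrt2-1)<1$.

- If $1/3\le w<1/2$, then
$$G\le w^{-1/2}+(1-w)^{-1/2}-2\le\sqrt3+\sqrt{3/2}-2<1 .$$

- If $w<1/3$, the second bound in (6) gives $R_l'\le1/(1-2w)$. By convexity on $[0,1/3]$, we have $(1-2w)^{-1/2}\le1+2.2w$ and $\psi(w)\le0.7w$. With $v=\sqrt w$,
$$G\le(1-v)(1+2.2v^2)+0.7v^2=1-v(1-2.9v+2.2v^2)\le1,$$
because the last quadratic has negative discriminant.

This proves (a).

For (b), choose $t$ as in (a), so that $z_t\ge4\delta/k^2$. By (F1), $1-h_l\ge P(l\nleftrightarrow t)\ge\delta$. If every $h_l\le1/2$, then $1-h_l\ge4^{-h_l}$, and (5) gives $\prod_l(1-h_l)\ge1/4$. If some $h_l>1/2$, the other factors have product at least $1-\sum_{l'\ne l}h_{l'}>1/2$. In both cases $\prod_l(1-h_l)\ge\delta/4$. By (4),

$$\prod_{l\in U}z_l(U)\ge\frac{\delta^2}{k^2}\prod_{l\in W}z_l(W).$$

The product equals 1 for a single vertex, so induction completes the proof. □

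Proposition 2 requires a lemma. Fix $Y\subset V$ and distinct vertices $t,t_1,\dots,t_m$ outside $Y$. Put

$$A_j=Y\cup\{t,t_1,\dots,t_{j-1}\},\qquad c_j(l)=P(l\leftrightarrow t_j\mid t_j\nleftrightarrow A_j).$$

Define linear operators on functions $u$ on $V$ by $T_ju=u-u(t_j)c_j$. Let $\mathcal T=T_m\cdots T_1$, which is the identity when $m=0$.

**Lemma 1.** *(a) Let $F$ be an increasing function on $\{K:t\in K\subseteq V\setminus Y\}$, and put*

$$\gamma_F(l)=\operatorname{Cov}\{F(C_t),1(l\in C_t)\mid t\nleftrightarrow Y\}.$$

*Then $\mathcal T\gamma_F\ge0$ on $V$.*

*(b) If $c(l)=P(l\leftrightarrow t\mid t\nleftrightarrow Y)$, then $\mathcal Tc\ge0$ on $V$.*

*Proof.* We prove (a) by induction on $m$, simultaneously for all choices of $Y$, the vertices and $F$. The argument includes the case $m=0$.

For $Y\subseteq D\subseteq V\setminus\{t\}$, let $f(D)=E_{-D}F(C_t)$. This is decreasing in $D$ by (F2). Define

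$$Z=1(t\notin C_Y)\{F(C_t)-f(C_Y)\},\qquad w_F(l)=E\{Z\,1(l\in C_t)\}.$$

By (F3), $E(Z\mid C_Y)=0$. For $K$ disjoint from $Y\cup\{t\}$, put $\Phi(K)=-E_{-K}Z$, with the same function $f$ inside $Z$.

*Step 1: $\Phi$ is increasing.* Let $K\subseteq K'$. We construct four configurations from one family of independent uniform variables indexed by the edges. To reveal an edge in a configuration, declare it open if its uniform variable is below its conditional probability of being open. This probability is computed under that configuration's target law, given that configuration's revealed edges.

Start $\omega$ and $\omega'$ with target laws $P_{-K}$ and $P_{-K'}$, and proceed in three stages.

1. Explore the $\omega'$-cluster of $Y$, revealing each explored edge in both configurations. Stop when exactly the edges touching $D'=C_Y(\omega')$ have been revealed.

2. Start $\zeta'$ with target law $P_{-D'}$. Continue by exploring the $\omega$-cluster of $Y$, revealing each new edge in $\omega$, $\omega'$ and $\zeta'$. Stop when exactly the edges touching $D=C_Y(\omega)$ have been revealed.

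3. Start $\zeta$ with target law $P_{-D}$, and reveal the remaining edges in all four configurations.

Each next edge is determined by the past and has a fresh uniform variable. Every configuration therefore has its target law, conditionally on the history at its start.

By (F2), $\omega'\le\omega$ throughout, so $D'\subseteq D$. Also $\zeta\le\zeta'$, because all edges revealed before the third stage are closed in $\zeta$. After the first stage, the unrevealed part of $\omega'$ has law $P_{-(D'\cup K')}$ by (F3). Thus $\omega'\le\zeta'$ on the edges not touching $D'$. Now

$$\Phi(K)=E\big[1(t\notin D)\{F(C_t(\zeta))-F(C_t(\omega))\}\big],$$

$$\Phi(K')=E\big[1(t\notin D')\{F(C_t(\zeta'))-F(C_t(\omega'))\}\big].$$

If $t\notin D$, the second integrand is at least the first, since $\zeta\le\zeta'$ and $\omega'\le\omega$. If $t\in D\setminus D'$, the first integrand is zero and the second is nonnegative, since $C_t(\omega')\subseteq C_t(\zeta')$. If $t\in D'$, both vanish. Hence $\Phi(K)\le\Phi(K')$.

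*Step 2: $\mathcal Tw_F\ge0$.* Let $B_j$ be the indicator function of $C_{\{t,t_1,\dots,t_j\}}\setminus C_Y$. Let $I_j$ be the indicator function of $C_{t_j}$, and put $\chi_j=1(t_j\nleftrightarrow A_j)$. Then

$$B_j=B_{j-1}+\chi_jI_j,\qquad B_{j-1}(t_j)=1(t_j\notin C_Y)-\chi_j .$$

It follows that

$$T_jB_{j-1}=B_j-\chi_j(I_j-c_j)-1(t_j\notin C_Y)\,c_j .$$

Multiply by $Z$ and take expectations. The last term disappears because $E(Z\mid C_Y)=0$. On $\{\chi_j=1\}$, (F3) gives $E(Z\mid C_{t_j})=-\Phi(C_{t_j})$. Therefore $T_jE(ZB_{j-1})=E(ZB_j)+g_j$, where

$$g_j(l)=P(t_j\nleftrightarrow A_j)\operatorname{Cov}\{\Phi(C_{t_j}),1(l\in C_{t_j})\mid t_j\nleftrightarrow A_j\}.$$

Since $w_F=E(ZB_0)$,

$$\mathcal Tw_F=E(ZB_m)+\sum_{j=1}^mT_m\cdots T_{j+1}\,g_j .$$

Given $C_Y$ with $t\notin C_Y$, both $F(C_t)$ and $B_m(l)$ are increasing in the remaining edges. Thus $E(ZB_m)\ge0$ by (F1) and (F3). Each summand is nonnegative by Step 1 and the induction hypothesis, applied with $A_j$, $t_j$ and $\Phi$ in place of $Y$, $t$ and $F$.

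*Step 3: iteration.* Define $\mathcal MF(K)=E_{-K}f(C_Y)$ on the domain of $F$. It is increasing in $K$ by (F2). On the event $t\nleftrightarrow Y$, write $F(C_t)=Z+f(C_Y)$ and condition the second term on $C_t$. This gives

$$\gamma_F=\frac{w_F}{P(t\nleftrightarrow Y)}+\gamma_{\mathcal MF}.$$

Step 2 applies to every increasing function, so $\mathcal T\gamma_F\ge\mathcal T\gamma_{\mathcal M^NF}$ for all $N$.

There is an $\varepsilon>0$ with $P_{-K}(C_Y=Y)\ge\varepsilon$ for all $K$ in the domain. Since $f$ lies between the minimum and maximum of $F$, the oscillation of $\mathcal MF$ is at most $1-\varepsilon$ times that of $F$. Hence $\gamma_{\mathcal M^NF}\to0$, and (a) follows.

For (b), attach a new vertex $t'$ to $t$ by a single edge. This edge is independent of the original configuration, whose law is unchanged. Its probability $\rho$ of being open can be given any value in $(0,1)$. Apply (a) in the enlarged graph with $t'$ in place of $t$ and $F(K)=1(t\in K)$. For $l\in V$,

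$$\gamma_F(l)=\nu(1-\nu)\,c(l),\qquad\nu=P(t'\leftrightarrow t\mid t'\nleftrightarrow Y)\in(0,1).$$

Thus $\mathcal T_\rho c\ge0$ on $V$, where $\mathcal T_\rho$ is formed with $t'$ in place of $t$ in each $A_j$. As $\rho\to1$, the functions defining $\mathcal T_\rho$ converge on $V$ to those defining $\mathcal T$. This proves (b). □

*Proof of Proposition 2.* With the functions $c_i$ of the proposition, put $T_iu=u-u(t_i)c_i$ and $U_i=\{t_1,\dots,t_i\}$. For $j\le i$, let

$$\phi_{ij}=T_i\cdots T_{j+1}c_j .$$

Lemma 1(b), with $Y=U_{j-1}$ and $t=t_j$, shows that $\phi_{ij}\ge0$. We claim that

$$\sum_{j\le i}\phi_{ij}(l)=P(l\leftrightarrow U_i).\tag{7}$$

This is clear for $i=1$. If it holds for $i-1$, the left side equals

$$P(l\leftrightarrow U_{i-1})+P(t_i\nleftrightarrow U_{i-1})\,c_i(l)=P(l\leftrightarrow U_i).$$

Set $u_0=0$ and $u_i=\sum_{j\le i}v_j\phi_{ij}$. Nonnegativity and (7) give $\|u_i(l)\|\le P(l\leftrightarrow U_i)$. Moreover,

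$$u_i=u_{i-1}+a_ic_i,\qquad a_i=v_i-u_{i-1}(t_i),$$

so $\|a_1\|\le1$ and $\|a_i\|\le2$. Since $c_i(t_i)=1$ and $c_i$ vanishes on $U_{i-1}$, induction gives $u_i(t_j)=v_j$ for $j\le i$. Take $u=u_k$. □

*Proof of Theorems 1 and 3.* We allow the $b_j$ to lie in a Euclidean space, and set $b_l=0$ at unobserved vertices. Put

$$\mathcal Q(b)=E\sum_C\|b(C)\|^2 .$$

For Theorem 1, $\mathcal Q(b)=b^T\Sigma b$ by (2). The Potts model arises by giving independent uniform levels to the clusters of a random-cluster measure with weight $q$ (Grimmett, 2006, Chapter 1). For Theorem 3 we therefore have $\mathcal Q(b)=\operatorname{Var}\sum_jb_j(x_j)$, and the hypothesis says that $P(j\nleftrightarrow k)\ge\delta$.

The bounds weaken as $s$ increases and are trivial for empty $S$, so assume $|S|=s$. Let $U\supseteq S$ be a set of $k$ predictors. Choose $t_k\in U$ by Proposition 1(a), then choose $t_{k-1}\in U\setminus\{t_k\}$ in the same way, and continue. With $\chi_i=1(t_i\nleftrightarrow U_{i-1})$ and $\bar z_i=E\chi_i$, this order satisfies

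$$\bar z_1=1,\qquad\bar z_i\ge4\delta/i^2\quad(i\ge2).$$

Apply Proposition 2 with value $b_j/\|b_j\|$ at each $j\in S$ having $b_j\ne0$, and value zero elsewhere on $U$. Then

$$\sum_l\langle u(l),b_l\rangle\ge\sum_{j\in S}\|b_j\|-\sum_{l\notin U}P(l\leftrightarrow U)\|b_l\| .$$

The clusters $C_{t_i}$ with $\chi_i=1$ are distinct. By the Cauchy–Schwarz inequality,

$$\sum_l\langle u(l),b_l\rangle=E\sum_i\chi_i\Big\langle\frac{a_i}{\bar z_i},b(C_{t_i})\Big\rangle\le\Big(\sum_i\frac{\|a_i\|^2}{\bar z_i}\Big)^{1/2}\mathcal Q(b)^{1/2}.$$

Since $\|a_i\|^2/\bar z_i\le i^2/\delta$ for every $i$,

$$\sum_{j\in S}\|b_j\|\le\sum_{l\notin U}P(l\leftrightarrow U)\|b_l\|+\Big\{\frac{\mathcal Q(b)}{\delta}\sum_{i=1}^ki^2\Big\}^{1/2}.\tag{8}$$

Taking $U=S$ proves Theorem 1(a).

For the other claims, start with $U=S$. While some predictor $l\notin U$ has $P(l\nleftrightarrow U)<\eta$, add it to $U$. Suppose that $s$ additions have been made. Each added vertex has $z_l(U)<\eta$, so $\prod_{l\in U}z_l(U)<\eta^s$. On the other hand, pairing the factors $i$ and $2s-i$ gives $(2s)!\le2s^{2s}$. Proposition 1(b) then yields

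$$\prod_{l\in U}z_l(U)\ge\frac{\delta^{4s}}{4s^{4s}}\ge\eta^s,$$

a contradiction.

The process therefore stops with $k\le2s-1$, and with $P(l\leftrightarrow U)\le1-\eta$ for every predictor outside $U$. Since $\sum_{i<2s}i^2\le3s^3$, inequality (8) proves Theorem 1(b) and Theorem 3. □

*Proof of Theorem 2.* Assume $n\ge16\Gamma^2L$, since otherwise there is nothing to prove. Let $\xi=2\sqrt{L/n}$, so that $\xi\le1/(2\Gamma)\le\delta/4$. By Hoeffding's inequality, (B) and a union bound, the inequalities

$$\max_{j,k}|\hat r_{jk}-r_{jk}|\le\xi,\qquad\|X^T\epsilon\|_\infty\le n\lambda_0\tag{9}$$

fail with probability at most $p^2e^{-2L}+2pe^{-L}\le2\alpha/3$. We work on the event (9).

By (A), step 1 retains every member of $S$. The set $Q$ is $\delta/2$-separated. Any subset of a ferromagnetic design is ferromagnetic, so Theorem 1 applies to $Q$.

The vector $\beta$ is feasible in step 2. Hence $v=\check\beta-\beta$ satisfies

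$$\|v_{S^c}\|_1\le\|v_S\|_1,\qquad\|Xv\|^2/n\le2\lambda_0\|v\|_1 .$$

Applying (1) with $\delta/2$ in place of $\delta$ gives

$$\|v\|_1^2\le4\Big(\frac{64s^4}{\delta^4}\Big)^2\frac{6s^3}{\delta}\,v^T\Sigma v\le\Gamma\,v^T\Sigma v .$$

Consequently,

$$v^T\Sigma v\le2\lambda_0\|v\|_1+\xi\|v\|_1^2\le2\lambda_0\|v\|_1+\tfrac12v^T\Sigma v .$$

Thus $\|v\|_1\le4\Gamma\lambda_0$ and $v^T\Sigma v\le16\Gamma\lambda_0^2$, which is (a).

Under the conditions of (b), $4\Gamma\lambda_0<\Delta/2$, so $\hat S=S$. We may assume that $S$ is nonempty. All vectors below are supported on $S$, and we write $\|b\|_n=\|Xb\|/\sqrt n$. Theorem 1(a) and the first bound in (9) give

$$\|b\|_n^2\le\|b\|_1^2\le(2s^3/\delta)\|b\|_n^2 .\tag{10}$$

The diagonal entries of $(X_S^TX_S/n)^{-1}$ are therefore at most $2s^3/\delta$. Put $\ell=\lambda/n$ and $\varepsilon=\sqrt\ell/(14s^2)$. Apply (B), conditionally on $X$, to least squares on $S$. Outside a further event of probability at most $\alpha/3$,

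$$\|\tilde\beta-\beta\|_\infty\le2\sigma\sqrt{s^3L/(\delta n)}\le\varepsilon .$$

There are at most $s^2$ forms $\theta_i$. Call a form *null* if it vanishes at $\beta$, and *active* otherwise. Null forms satisfy $|\theta_i(\tilde\beta)|\le2\varepsilon$. Active forms satisfy $|\theta_i(\tilde\beta)|\ge|\theta_i(\beta)|/2\ge\Delta/2$.

Up to a constant, (3) divided by $n$ equals

$$\|b-\tilde\beta\|_n^2+\ell\sum_i\frac{|\theta_i(b)|}{|\theta_i(\tilde\beta)|}.$$

Comparing its minimizer $\hat b$ with $\beta$ gives

$$\|\hat b-\tilde\beta\|_n^2\le s^2\varepsilon^2+2\ell s^2\le3\ell s^2 .$$

By (10), $\|\hat b-\tilde\beta\|_1<\Delta/4$. No active form therefore vanishes at $\hat b$.

Let $\mu$ be the largest absolute value of a null form at $\hat b$, and suppose $\mu>0$. Define $b^\circ_j$ as $\operatorname{sgn}(\beta_j)$ times the average of $\operatorname{sgn}(\beta_k)\hat b_k$ over the $k$ with $|\beta_k|=|\beta_j|$. All null forms vanish at $b^\circ$, and $\|b^\circ-\hat b\|_\infty\le\mu$.

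Consider the directional derivative of the objective at $\hat b$ toward $b^\circ$. The loss contributes at most $2s\sqrt{3\ell}\cdot s\mu$. The active terms contribute at most $4\ell s^2\mu/\Delta$, and the null terms at most $-\ell\mu/(2\varepsilon)$. Since $\sqrt\ell\le\Delta/10$, the total is at most

$$s^2\mu\sqrt\ell\,\big(2\sqrt3+4\sqrt\ell/\Delta-7\big)<0 .$$

This contradicts the minimality of $\hat b$. Every null form therefore vanishes, $\hat b$ has the structure of $\beta$, and step 4 returns the oracle estimator. □
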